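# A Multiscale Exponential Cone Programming Approach for Scheduling Electric Vehicle Charging

Claude

*Autonomous unpublished manuscript*

**Abstract.** A charging station that pays a demand charge must trade its energy cost against its expected peak load. For independent Poisson arrivals and unlimited chargers, Chen, He, and Zhou (2024) approximate this problem by an exponential cone program (ECP). Their bound on its loss is of order $db\sqrt{\Lambda\ln T}$ in the worst case when $\Lambda\ge\ln T$. Here $d$ is the unit demand charge, $b$ the largest charging speed, $\Lambda$ the largest mean occupancy, and $T$ the horizon. For the same model, we construct an ECP with at most twice as many cones whose loss is $O(d\sqrt{\ell bP}+d\ell b)$. In this bound, $P$ is the larger of the expected peaks under our schedule and an optimal one, and $\ell$ grows like $\ln\ln L$ in the longest stay $L$, regardless of $T$. For $\Lambda\ge\ln T$, the loss is $O(db\sqrt{\ell\Lambda}+db\ell)$. We show that the earlier bound is asymptotically attained by the earlier program, so a new formulation is necessary. For limited chargers, we obtain an $O(\ell)$ approximation ratio when energy prices are nonnegative and the offered load is at most a fixed fraction, below one, of the capacity. The gains are in order of growth, and our constants are large.

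*Key words:* stochastic programming, exponential cone programming, electric vehicle, demand charge, performance guarantee

## 1. Introduction

Public charging stations for electric vehicles (EVs) pay for the energy they use and also for the highest load they draw during a billing period. The second payment, the *demand charge*, rewards a station for spreading the charging of each vehicle over its stay. Because arrivals are random, the best schedule depends on the expected maximum of many correlated loads.

Chen, He, and Zhou (2024), hereafter CHZ, model this task as a stochastic program (SP). They approximate it by an exponential cone program, ECP-U, which needs no samples and has size proportional to the number of scheduling decisions. Their main theorem bounds the loss of ECP-U when chargers are unlimited. The bound grows with the horizon, because ECP-U treats the peak by one union bound over all periods. They leave open a guarantee for limited chargers.

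In this paper, we replace the single smoothing parameter of ECP-U by parameters attached to nested blocks of periods. The resulting program, ECP-M (M for "multiscale"), accounts for the customers that different periods share. Our contributions are as follows:

- For unlimited chargers, we bound the loss of ECP-M by $d(25\sqrt{\ell bP}+175\ell b)$, where $\ell=\ln(42(1+\lfloor\log_2L\rfloor))$ (Theorem 1). With nonnegative energy prices, its cost is at most $(1+20\sqrt{d\ell b/\pi^*})^2$ times the optimum $\pi^*$, for every horizon.
- For $C$ chargers, nonnegative prices, and offered load at most $(1-\rho)C$, we obtain the ratio $O(\ell/\rho+1/\rho^2)$ (Theorem 2). This holds for any admission rule that rejects customers only at a full station.
- We show that the worst-case ratio of the loss of ECP-U to the CHZ bound equals one (Proposition 3). On a family with two-period stays, ECP-U asymptotically loses at least 25%, while ECP-M is asymptotically optimal.

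We review related work in §2 and state the model in §3. We develop the approximations in §4, compare them with benchmarks in §5, and conclude in §6. The longer proofs are in Appendix A.

## 2. Literature Review

Our work belongs to the literature on convex approximations built from moment-generating functions (Nemirovski and Shapiro 2006, See and Sim 2010, Chen and Sim 2025). The closest result is Theorem 1 of CHZ, and we know of no later improvement of it. Sample average approximation reaches any accuracy with high probability, but its size grows with the number of samples (Shapiro and Nemirovski 2005). Like CHZ, we study deterministic programs of linear size.

A second stream minimizes expected maximum loads. Kleinberg et al. (2000) treat exceptionally large jobs separately, a device we borrow in §4.2. Gupta et al. (2020) obtain an $O(\log\log m)$ ratio for selecting stochastic intervals on a line of $m$ points. In our problem, every customer has an adjustable load profile, and the main guarantee is additive. For a given Gaussian process, Meka (2015) approximates the expected supremum deterministically, and Borst et al. (2020) estimate it within a constant factor by convex programming.

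Our analysis adapts several known ideas. Placing one entropy constraint on each group of shared variables comes from generalized random energy models (Derrida 1985, Bolthausen and Kistler 2006). Proposition 1 combines the second moment method on trees (Lyons 1992) with the dyadic argument of the Rademacher–Menshov inequality. Proposition 2 bounds an expected maximum of likelihood ratios, the quantity studied by Shtarkov (1987), using bracketing and unbiased rounding in the spirit of Maurey's empirical method. What we add is the conic formulation and the proof that its own optimality conditions make it accurate at its solution.

**Notation.** We write $[n]=\{1,\dots,n\}$, $\langle\cdot,\cdot\rangle$ for the inner product, and $\nu(Q)=\sum_{v\in Q}\nu_v$. Let $\phi(u)=e^u-1-u$. Since $\phi(u)\le u^2/(2-2u/3)$ on $[0,3)$, for $a,y\ge0$ and $b>0$ we have

$$\inf_{s>0}\frac{y+a\,\phi(sb)/b^2}{s}\le\sqrt{2ay}+\frac{by}{3}.\tag{1}$$

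## 3. A Stochastic Programming Model

We use the model of CHZ.

**Arrivals.** A customer of type $v\in[V]$ stays during the window $\mathcal T_v=\{s_v,\dots,\tau_v\}\subseteq[T]$ and needs energy $u_v>0$. The arrival counts $\tilde z_v$ are independent Poisson variables with means $\lambda_v>0$. Let $\mathcal V_t=\{v:t\in\mathcal T_v\}$, and put

$$L=\max_v|\mathcal T_v|,\qquad N=\sum_v|\mathcal T_v|,\qquad \Lambda=\max_t\lambda(\mathcal V_t).$$

We call $\Lambda$ the offered load.

**Decisions.** Each customer of type $v$ draws $x_{v,t}$ in period $t\in\mathcal T_v$. Given the efficiency $\eta$ and the battery limit $K$, let $b=\max_v\min\{u_v,K\}/\eta$. The feasible set, assumed nonempty, is

$$\mathcal X=\Big\{x:\ \eta\sum_{t\in\mathcal T_v}x_{v,t}=u_v\ \ \forall v,\quad 0\le x_{v,t}\le b\ \ \forall v,\ t\in\mathcal T_v\Big\}.$$

Writing the cap as $b$ instead of $K/\eta$ does not change this set.

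**Total cost.** The load in period $t$ is $f_t(x,z)=\sum_{v\in\mathcal V_t}x_{v,t}z_v$. With energy prices $e_t$ and demand charge $d>0$, the expected cost with unlimited chargers is

$$\pi(x)=R(x)+dM(x),\qquad R(x)=\sum_te_tf_t(x,\lambda),\qquad M(x)=\mathbb E\max_tf_t(x,\tilde z).$$

Let $x^*$ minimize $\pi$ over $\mathcal X$, and let $\pi^*=\pi(x^*)$.

**The earlier guarantee.** CHZ show that $M(x)\le\max_tf_t(x,\lambda)+\Gamma(x)$, where

$$\Gamma(x)=\inf_{\mu>0}\ \mu\ln\sum_t\exp\Big(\sum_{v\in\mathcal V_t}\lambda_v\phi(x_{v,t}/\mu)\Big).$$

ECP-U minimizes the cost with $M$ replaced by this bound. Let $\pi^E$ be the true cost of its solution, and let $B$ be the value of $d\Gamma$ at $x_{v,t}=\min\{u_v,K\}/\eta$. Their Theorem 1 states that $\pi^E-\pi^*\le B$. By (1), for all $x\in\mathcal X$,

$$B\le db\big(\sqrt{2\Lambda\ln T}+\tfrac13\ln T\big),\qquad M(x)\le b\Lambda+B/d.\tag{2}$$

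## 4. Multiscale Exponential Cone Programming Approximations

A *dyadic interval* is a set $\{i2^j+1,\dots,(i+1)2^j\}$ with integers $i,j\ge0$. Every window is partitioned by its maximal dyadic subintervals. Let $\mathcal D$ consist of these subintervals, over all windows, together with all singletons $\{t\}$. We call its members *blocks*, and write $\mathcal V_I=\{v:I\subseteq\mathcal T_v\}$. Define

$$J=1+\lfloor\log_2L\rfloor,\qquad S=42J,\qquad \ell=\ln S>3.73,\qquad \delta=\frac1{100+\sum_v\lambda_v}.$$

The blocks containing a given period are nested, and there are at most $J$ of them.

### 4.1. The Uncapacitated Case

We introduce variables $\zeta_I\ge0$ for $I\in\mathcal D$ and $m_{I,t}\ge0$ for $t\in I$, and abbreviate

$$\mu_{v,t}=\sum_{I:\ t\in I\subseteq\mathcal T_v}m_{I,t},\qquad A_t=\sum_{v\in\mathcal V_t}\lambda_v\mu_{v,t}\big(e^{x_{v,t}/\mu_{v,t}}-1\big),\qquad G=\gamma+\sum_I\zeta_I.$$

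Our approximation is

$$\text{(ECP-M)}\qquad\begin{aligned}\min_{x\in\mathcal X,\ m,\zeta\ge0,\ \gamma}\quad&R(x)+d\Big(G+\frac\delta T\sum_tA_t\Big)\\ \text{s.t.}\quad&A_t+\sum_{I\ni t}m_{I,t}\Big(\ln\frac{Sm_{I,t}}{\zeta_I}-1\Big)\le\gamma\qquad\forall t\in[T].\end{aligned}\tag{3}$$

All functions are extended to the boundary by lower semicontinuity. Thus $\mu_{v,t}=0$ forces $x_{v,t}=0$, and $\zeta_I=0$ forces $m_{I,t}=0$.

Let $\mathcal K_{\exp}$ be the closure of $\{(a_1,a_2,a_3):a_1\ge a_2e^{a_3/a_2},\ a_2>0\}$. The nonlinear terms have the epigraphs $(\xi_{v,t},\mu_{v,t},x_{v,t})\in\mathcal K_{\exp}$ and $(\zeta_I/S,m_{I,t},-r_{I,t})\in\mathcal K_{\exp}$. Since $\sum_I|I|\le N+T$, ECP-M has at most $2N+T$ exponential cones, against $N+T$ for ECP-U.

Each term of the sum over blocks in (3) is at least $-\zeta_I/S$. Hence every feasible point satisfies

$$0\le A_t\le G-(1-1/S)\sum_I\zeta_I\le G.\tag{4}$$

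It follows that the sublevel sets are compact and the minimum is attained. The small term with $\delta$ breaks ties, and gives every optimal schedule the following form.

**Lemma 1.** *At an optimal solution of ECP-M, there are numbers $\alpha_v$ and continuous nondecreasing functions $g_t\ge0$ such that*

$$x_{v,t}=\min\{b,\ \mu_{v,t}\,g_t(\alpha_v)\}\qquad\forall v,\ t\in\mathcal T_v.$$

*Proof.* Fix $m$ and $\zeta$, eliminate $\gamma$, and drop the coordinates with $\mu_{v,t}=0$, for which the claim is trivial. Then $x$ minimizes a maximum of $T$ smooth convex functions over a polyhedron. The optimality conditions provide a probability vector $q$ on $[T]$ and multipliers $\lambda_v\alpha_v$ for the constraints $\sum_tx_{v,t}=u_v/\eta$. With $p_t=d(q_t+\delta/T)>0$, they say that $x_{v,t}$ minimizes

$$(e_t-\alpha_v)y+p_t\mu_{v,t}(e^{y/\mu_{v,t}}-1)\quad\text{over }y\in[0,b].$$

The claim follows with $g_t(\alpha)=\ln\max\{1,(\alpha-e_t)/p_t\}$. □

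For any $x\ge0$, let $U(x)$ be the minimum of $G$ over $(m,\zeta,\gamma)$ subject to the constraints in (3). This is the program's estimate of $M(x)$. It is nondecreasing and positively homogeneous in $x$. We first show that it never overestimates by much.

**Proposition 1.** *For any $b>0$ and any $x$ with entries in $[0,b]$,*

$$U(x)\le M(x)+15\sqrt{\ell bM(x)}+170\ell b\le2M(x)+227\ell b.$$

We need the reverse comparison only at the optimum, where Lemma 1 is available.

**Proposition 2.** *Let $\hat x$ and $\hat G$ be the values of $x$ and $G$ at an optimal solution of ECP-M. Then*

$$M(\hat x)\le\hat G+10\sqrt{\ell bM(\hat x)}.$$

*This holds for any cap $b>0$ and requirements $u_v\ge0$ for which $\mathcal X$ is nonempty.*

Together they give our main result. Let $\pi^M=\pi(\hat x)$.

**Theorem 1.** *With unlimited chargers, any optimal solution of ECP-M satisfies*

$$\pi^M-\pi^*\le d\big(25\sqrt{\ell bP}+175\,\ell b\big),\qquad P=\max\{M(\hat x),M(x^*)\}\le b\Lambda+B/d.\tag{5}$$

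*Moreover:*

*(a) if $\Lambda\ge\ln T$, then $\pi^M-\pi^*\le db\,(42\sqrt{\ell\Lambda}+175\,\ell)$;*

*(b) if all $e_t\ge0$, then $\sqrt{\pi^M}\le\sqrt{\pi^*}+20\sqrt{d\ell b}$.*

*Proof.* By optimality and (4), $R(\hat x)+d\hat G\le R(x^*)+d(1+\delta)U(x^*)$. Since $M(x^*)\le b\sum_v\lambda_v$, Proposition 1 gives $\delta U(x^*)\le2b+2.27\ell b\le3\ell b$. Applying both propositions,

$$\pi^M-\pi^*\le d\Big(10\sqrt{\ell bM(\hat x)}+15\sqrt{\ell bM(x^*)}+175\,\ell b\Big).\tag{6}$$

With (2), this proves (5). If $\Lambda\ge\ln T$, then (2) gives $P\le2.75\,b\Lambda$, which proves (a).

For (b), put $a=\sqrt{d\ell b}$. Nonnegative prices give $dM(\hat x)\le\pi^M$ and $dM(x^*)\le\pi^*$. Then (6) yields

$$(\sqrt{\pi^M}-5a)^2\le\pi^*+15a\sqrt{\pi^*}+200a^2\le(\sqrt{\pi^*}+15a)^2.\qquad\square$$

To compare with CHZ, suppose that every period has mean occupancy $\Lambda\ge\ln T$ and that all $u_v\ge K$. Then $B\ge db\sqrt{2\Lambda\ln T}$. Part (a) replaces $\ln T$ by $\ell$, which is bounded when stays are bounded and is $O(\ln\ln T)$ for arbitrary stays. If instead $\Lambda$ stays bounded as $T$ grows, (5) is $O(\sqrt{d\ell bB}+d\ell b)$.

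**Remark 1.** We have not optimized the constants, and $B$ is the smaller number at practical horizons. Both $B$ and (5), with $P$ replaced by its upper bound, can be computed in advance. Solving the program with the smaller bound therefore guarantees the minimum of the two on every instance.

### 4.2. The Capacitated Case

Now suppose there are $C$ chargers. A customer is lost only if all chargers are taken in the period of arrival, and the admission rule is otherwise arbitrary. The admitted counts $\tilde z^C\le\tilde z$ then satisfy

$$\tilde z^C(\mathcal V_t)\le C\ \ \forall t,\qquad \tilde z^C_v=\tilde z_v\ \text{ whenever }\ \tilde z(\mathcal V_{s_v})\le C.\tag{7}$$

Let $\pi_C(x)$ be the expected cost under $\tilde z^C$, and let $\pi_C^*$ be its minimum. We assume $\Lambda\le(1-\rho)C$ for some $\rho\in(0,1)$. We also allow $C=\infty$, with $\rho=1$.

We charge very large loads separately, and use the capacity to bound very small ones. Let

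$$k_v=\lambda_v\min\Big\{\sum_te_tx_{v,t}+d\max_tx_{v,t}\Big\},\qquad \pi^F=\min_{x\in\mathcal X}\Big\{R(x)+d\max_tf_t(x,\lambda)\Big\},$$

where the first minimum is over the feasible schedules of type $v$. Both are linear programs. For $r>0$, put $y=\min\{b,2r/(\rho C)\}$ and $c=\min\{r,b-y\}$, and consider the ECP

$$\begin{aligned}\Phi(r)=\min\quad&\sum_v(1-p_v)k_v+R(x^0+x^1)+dU(x^1)\\ \text{s.t.}\quad&0\le p_v\le1,\quad0\le x^0_{v,t}\le p_vy,\quad0\le x^1_{v,t}\le p_vc,\quad\eta\sum_t(x^0_{v,t}+x^1_{v,t})=p_vu_v.\end{aligned}$$

**Algorithm 1.**

1. Among $r=2^{i+2}\pi^F/d$, $i=0,\dots,\lceil\log_2(T/\rho)\rceil$, choose the one minimizing $\Psi(r)=5\Phi(r)+dr(100\ell+2/\rho)$. Take an optimal $(p,x^0,x^1)$ for it.
2. If $p_v<1/2$, give type $v$ the schedule attaining $k_v$, and set $x^0_v=x^1_v=0$. Otherwise, divide $x^0_v$ and $x^1_v$ by $p_v$.
3. Solve ECP-M with cap $c$ and requirements $\eta\sum_tx^1_{v,t}$ to obtain $\hat x$ (take $\hat x=0$ if $c=0$). Give each type with $p_v\ge1/2$ the schedule $x^0_v+\hat x_v$.

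**Theorem 2.** *Suppose that all $e_t\ge0$, and that either $\Lambda\le(1-\rho)C$ with $\rho\in(0,1)$, or $C=\infty$ and $\rho=1$. Algorithm 1 returns $x\in\mathcal X$ such that, for every admission rule satisfying (7),*

$$\pi_C(x)\le O\big(\ell/\rho+1/\rho^2\big)\,\pi_C^*,$$

*with an absolute implied constant.*

For $C=\infty$, this complements Theorem 1(b) in light traffic, where $\pi^*$ can be much smaller than $db$.

## 5. Benchmark Approximations

We next ask whether a simpler approximation could match Theorem 1. Call a deterministic scheduling rule *marginal* if, for each choice of the free decisions, it sees only $d$, the expected energy charge, and the distribution of each single-period load. ECP-U is marginal, as is any approximation based on single-period moment-generating functions.

**Proposition 3.** *Let chargers be unlimited and $d=b=1$.*

*(a) The supremum of $(\pi^E-\pi^*)/B$ over instances with $L=2$ is one.*

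*(b) There are instances with $L=2$ and $T\to\infty$ on which $\liminf\pi^E/\pi^*\ge5/4$ and $\pi^M/\pi^*\to1$.*

*(c) For every marginal rule, there are instances with $\Lambda\ge\ln T$ on which it loses at least $(1/4-o(1))\sqrt{2\Lambda\ln T}$ as $T\to\infty$. These instances may have long stays.*

By (a) and (b), no sharper analysis of ECP-U can deliver Theorem 1. By (c), a deterministic rule that does so must use the dependence between periods.

## 6. Conclusions and Future Work

For unlimited chargers, at most doubling the number of cones gives a loss controlled by the expected peak and a doubly logarithmic function of the longest stay. The same program gives an approximation ratio for capacitated stations that have spare capacity and nonnegative prices.

We do not know whether the factor $\ell$ can be removed at linear size. Overloaded stations and several overlapping demand charges are outside our results. We have also not tested ECP-M numerically.

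## Appendix A: Proofs

We start with a standard concentration bound.

**Lemma 2.** *Let $x$ have entries in $[0,b]$, and put $F=\max_tf_t(x,\tilde z)$ and $M=\mathbb EF$. Then $\ln\mathbb Ee^{s(F-M)}\le(M/b)\phi(sb)$ for $s\ge0$, and $\operatorname{Var}F\le bM$.*

*Proof.* A function $Z\ge0$ of independent variables is self-bounding if there are functions $Z_i$, not depending on the $i$th variable, with $0\le Z-Z_i\le1$ and $\sum_i(Z-Z_i)\le Z$. Such a function satisfies $\ln\mathbb Ee^{s(Z-\mathbb EZ)}\le\phi(s)\mathbb EZ$ (Boucheron et al. 2013, Theorem 6.12).

Replace each $\tilde z_v$ by a sum of $n$ independent Bernoulli variables of mean $\lambda_v/n$. Then $F/b$ is self-bounding, with $Z_i$ obtained by setting the $i$th variable to zero. As $n\to\infty$, the means converge, and Fatou's lemma gives the first claim. Letting $s\downarrow0$ gives the second. □

### A.1. Proof of Proposition 1

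The relative entropy of Poisson rates $\nu$ with respect to $\lambda$, on a set $\mathcal A$ of types, is

$$H(\nu;\mathcal A)=\sum_{v\in\mathcal A}h_v(\nu_v),\qquad h_v(y)=y\ln(y/\lambda_v)-y+\lambda_v.$$

The next lemma converts entropy constraints for one period into pointwise bounds on a density.

**Lemma 3.** *Let $\mathcal V^1\subseteq\dots\subseteq\mathcal V^k$ be sets of types, and let $\beta_1,\dots,\beta_k>0$ differ from one another by at most $J$. For $x\in[0,b]^{\mathcal V^k}$, put*

$$w=\max\{\langle x,\nu\rangle:\ \nu\ge0,\ H(\nu;\mathcal V^j)\le\beta_j\ \forall j\}.$$

*There is a function $D\ge0$ of $(\tilde z_v)_{v\in\mathcal V^k}$ with $\mathbb ED=1$ such that*

$$\mathbb E[D\mid(\tilde z_v)_{v\in\mathcal V^j}]\le\sqrt S\,e^{\beta_j}\ \ \forall j,\qquad\mathbb E[D\langle x,\tilde z\rangle]\ge w-12\sqrt{\ell bw}.$$

*Proof.* Discard the types with $x_v=0$. If none remain, take $D=1$. Let $\nu\ge\lambda$ be a maximizer, and put $\theta_v=\ln(\nu_v/\lambda_v)$. Slater's condition holds at $\lambda$, so there are multipliers $m_j\ge0$ with

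$$x_v=\mu_v\theta_v,\qquad\mu_v=\sum_{j:\,v\in\mathcal V^j}m_j>0.$$

Order the types so that every $\mathcal V^j$ is an initial segment. For $\lambda_v\le y\le\nu_v$, we have

$$x_v(\nu_v-y)\le2\mu_v\big(h_v(\nu_v)-h_v(y)\big).\tag{8}$$

For $y=\lambda_v$, this is the inequality $\tanh(\theta_v/2)\le\theta_v/2$. The general case follows by convexity of $h_v$.

*Step 1: Grouping the types.* Let $j_0$ be the first index with $m_{j_0}>0$. On $\mathcal V^{j_0}$, which is our first group, $\mu_v$ is constant. By complementary slackness, the other types have total entropy at most $\beta_k-\beta_{j_0}\le J$.

Put $a=\sqrt{bw}$. For $i=1,\dots,\lceil\log_2J\rceil$, form a group from the other types with $\mu_v\in(2^{-i}a,2^{1-i}a]$. The number $n$ of nonempty groups satisfies $n\le\log_2S\le1.45\ell$.

Set $\nu'_v=\lambda_v$ for every ungrouped type. Those with $\mu_v>a$ reduce $\langle x,\nu\rangle$ by at most $\sum x_v\nu_v\theta_v\le(b/a)w=a$. The rest have $\mu_v\le a/J$, and by (8) they reduce it by at most $2a$.

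*Step 2: Creating slack.* For a group $\mathcal G$, let

$$w_{\mathcal G}=\sum_{v\in\mathcal G}x_v\nu_v,\qquad\sigma_{\mathcal G}^2=\sum_{v\in\mathcal G}\nu_v\theta_v^2.$$

Lower its rates toward $\lambda$, one type at a time in order, until entropy $2\sigma_{\mathcal G}$ has been removed or none is left. The new rates satisfy

$$H(\nu';\mathcal A)=\big(H(\nu;\mathcal A)-2\sigma_{\mathcal G}\big)^+\quad\text{for every initial segment }\mathcal A\text{ of }\mathcal G.\tag{9}$$

Within a group, $\mu_v$ varies by a factor of at most two. By (8), the reduction in $\langle x,\nu\rangle$ is therefore at most

$$4\sigma_{\mathcal G}\max_{v\in\mathcal G}\mu_v\le8\Big(\sum_{v\in\mathcal G}\nu_vx_v^2\Big)^{1/2}\le8\sqrt{bw_{\mathcal G}}.$$

*Step 3: Conditioning.* Let $\mathbb P'$ be the Poisson law with rates $\nu'$, and let $\theta'_v=\ln(\nu'_v/\lambda_v)$. Let $\mathcal E_{\mathcal G}$ be the event that $\sum_{v\in\mathcal A}\theta'_v(\tilde z_v-\nu'_v)\le2\sigma_{\mathcal G}$ for every initial segment $\mathcal A$ of $\mathcal G$. These events are independent. Each has $\mathbb P'$-probability at least $3/4$, by Kolmogorov's maximal inequality. Their intersection $\mathcal E$ thus has $\mathbb P'$-probability at least $(3/4)^n\ge S^{-1/2}$. Let $D$ be the density of $\mathbb P'(\cdot\mid\mathcal E)$ with respect to the original law.

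The log-likelihood ratio of $\mathbb P'$ on a set $\mathcal A$ is

$$H(\nu';\mathcal A)+\sum_{v\in\mathcal A}\theta'_v(\tilde z_v-\nu'_v).$$

On $\mathcal E$, this is at most $H(\nu;\mathcal A)$ for each initial segment of a group. Indeed, by (9), either $\theta'$ vanishes on $\mathcal A$ or $H(\nu';\mathcal A)=H(\nu;\mathcal A)-2\sigma_{\mathcal G}$. Summing over groups, the likelihood ratio on $\mathcal V^j$ is at most $e^{\beta_j}$ on $\mathcal E$. The conditional expectation of $D$ equals this ratio times $\mathbb P'(\mathcal E\mid(\tilde z_v)_{v\in\mathcal V^j})/\mathbb P'(\mathcal E)$, which proves the density bound.

By Cauchy–Schwarz, conditioning on an event of probability at least $3/4$ moves a mean by at most $1/\sqrt3$ standard deviations. Conditioning thus lowers the mean of $\sum_{v\in\mathcal G}x_v\tilde z_v$ by at most $0.6\sqrt{bw_{\mathcal G}}$. The total reduction over the three steps is at most

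$$3\sqrt{bw}+8.6\sum_{\mathcal G}\sqrt{bw_{\mathcal G}}\le(3+8.6\sqrt n)\sqrt{bw}\le12\sqrt{\ell bw}.\qquad\square$$

*Proof of Proposition 1.* Write $M=M(x)$ and $F=\max_tf_t(x,\tilde z)$. Let $U'$ be the supremum of $\sum_tq_tf_t(x,\nu^t)$ over positive probability vectors $q$ and rates $\nu^t\in\mathbb R_+^{\mathcal V_t}$ such that

$$\sum_{t\in I}q_t\exp H(\nu^t;\mathcal V_I)\le S\qquad\forall I\in\mathcal D.\tag{10}$$

We bound $U'$ in three steps and then show $U(x)\le U'$.

*Step 1: A mixture of densities.* Fix a point satisfying (10). For $t\in I$, define $\beta_{I,t}>0$ by

$$e^{\beta_{I,t}}=\exp H(\nu^t;\mathcal V_I)+L^{-1}\exp H(\nu^t;\mathcal V_t).$$

For fixed $t$, these numbers differ by at most $\ln(L+1)\le J$. Applying (10) to $I$ and to its singletons gives $\sum_{t\in I}q_te^{\beta_{I,t}}\le2S$.

Apply Lemma 3 to the nested sets $\mathcal V_I$, $I\ni t$. It yields a value $w_t\ge f_t(x,\nu^t)$ and a bounded density $D_t$. Put

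$$Z=\sum_tq_tD_t,\qquad Z_I=\sum_{t\in I}q_tD_t,\qquad\bar Z_I=\mathbb E[Z_I\mid(\tilde z_v)_{v\in\mathcal V_I}].$$

Then $\mathbb EZ=1$, $\mathbb E\bar Z_I=q(I)$, and $0\le\bar Z_I\le2S^{3/2}$.

*Step 2: Its second moment.* We use the orthogonal Hoeffding decomposition $Y=\sum_{\mathcal A\subseteq[V]}Y^{\mathcal A}$ of a square-integrable function of $\tilde z$. Conditioning on a set of coordinates retains exactly the components indexed by its subsets.

Fix $\mathcal A\ne\emptyset$. Then $D_t^{\mathcal A}=0$ unless $t$ lies in the interval $\bigcap_{v\in\mathcal A}\mathcal T_v$. This interval is partitioned by at most $2J$ maximal dyadic subintervals. Each is a block, because its dyadic parent fails to lie in one of the windows $\mathcal T_v$, $v\in\mathcal A$. By Cauchy–Schwarz,

$$\mathbb E(Z^{\mathcal A})^2\le2J\sum_{I:\ \mathcal A\subseteq\mathcal V_I}\mathbb E(Z_I^{\mathcal A})^2.$$

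Summing over $\mathcal A$ gives

$$\operatorname{Var}Z\le2J\sum_I\mathbb E\bar Z_I^2\le4JS^{3/2}\sum_Iq(I)\le4J^2S^{3/2}.$$

Hence $\mathbb E[Z\ln Z]\le\ln\mathbb EZ^2\le4\ell$.

*Step 3: Comparison with the peak.* For $s>0$, the entropy inequality states that

$$s\,\mathbb E[Z(F-M)]\le\mathbb E[Z\ln Z]+\ln\mathbb Ee^{s(F-M)}.$$

Put $a=\sqrt{\ell b}$ and $W=\sum_tq_tw_t$. Lemma 3 and Jensen's inequality give the first inequality below, and Lemma 2 with (1) gives the last:

$$W-12a\sqrt W\le\sum_tq_t\mathbb E[D_tf_t(x,\tilde z)]\le\mathbb E[ZF]\le M+\sqrt8\,a\sqrt M+\tfrac43a^2.$$

The right side is at most $(\sqrt M+\sqrt2a)^2$, so $\sqrt W\le\sqrt M+14a$. Substituting back gives $W\le M+15a\sqrt M+170a^2$. Since $w_t\ge f_t(x,\nu^t)$, the same bound holds for $U'$.

*Step 4: Duality.* In the variables $(q_t,q_t\nu^t)$, the objective defining $U'$ is linear and the constraints (10) are convex. They hold strictly at $\nu^t=\lambda$, so Lagrange multipliers $\zeta_I/S\ge0$ exist. Put $\gamma=U'-\sum_I\zeta_I$. Letting $q$ tend to the $t$th unit vector in the Lagrangian gives

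$$f_t(x,\nu)-\sum_{I\ni t}\frac{\zeta_I}S\exp H(\nu;\mathcal V_I)\le\gamma\qquad\forall t,\ \nu\ge0.\tag{11}$$

Increase every $\zeta_I$ by $\epsilon>0$, keeping $\gamma$ fixed. Then (11) still holds, and for each $t$ its left side attains its maximum at some $\nu\ge\lambda$. Set $m_{I,t}=(\zeta_I/S)\exp H(\nu;\mathcal V_I)$ at this maximizer. Stationarity gives $x_{v,t}=\mu_{v,t}\ln(\nu_v/\lambda_v)$, so

$$A_t=\sum_{v\in\mathcal V_t}\mu_{v,t}(\nu_v-\lambda_v)=f_t(x,\nu)-\sum_{I\ni t}m_{I,t}H(\nu;\mathcal V_I).$$

The left side of the constraint in (3) therefore equals the left side of (11). Thus $U(x)\le U'+\epsilon|\mathcal D|$, and we let $\epsilon\downarrow0$. The second inequality of the proposition follows from $15a\sqrt M\le M+57a^2$. □

### A.2. Proof of Proposition 2

We need a moment-generating function bound that holds uniformly over the profiles allowed by Lemma 1. A *chain* is a family of sets totally ordered by inclusion. On a given set of types, write $\psi(\theta)=\sum_v\lambda_v(e^{\theta_v}-1)$.

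**Lemma 4.** *Let $\mathcal Q$ be a union of $J$ chains of sets of types, let $0<\epsilon\le1$, and let $n\ge1$ be an integer. Let $\Theta_n$ consist of the vectors $\theta$ with entries in $[0,\epsilon n^2]$ such that $\{v:\theta_v>r\}\in\mathcal Q$ for every $r>0$. Then*

$$\mathbb E\sup_{\theta\in\Theta_n}\exp\Big\{\frac{\langle\theta,\tilde z\rangle}{1+4\epsilon}-\psi(\theta)\Big\}\le7(3Jn^5)^n.$$

*Proof.* Let $a_i=\epsilon(2i-1)$. Call $\vartheta=\sum_{i=1}^na_i\mathbf 1_{Q_i}$ a *staircase* if $Q_1\supseteq\dots\supseteq Q_n$ belong to $\mathcal Q$. We first prove

$$\mathbb E\max_{\text{staircases }\vartheta}\exp\{\langle\vartheta,\tilde z\rangle-(1+\epsilon)\psi(\vartheta)\}\le7(3Jn^5)^n.\tag{12}$$

*Step 1: Classes of staircases.* Put $\omega=1/(\epsilon^2n^5)$. Label a staircase by recording, for each $i$, a chain containing $Q_i$ and the integer $k_i=\lfloor e^{\epsilon i^2}\lambda(Q_i)/\omega\rfloor$. Since $1-e^{-a_i}\ge\epsilon/2$,

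$$\epsilon\psi(\vartheta)=\epsilon\sum_ie^{\epsilon i^2}(1-e^{-a_i})\lambda(Q_i)\ge\frac1{2n^5}\sum_ik_i.\tag{13}$$

Fix a label that occurs. Let $Q_i^+$ and $Q_i^-$ be the largest and smallest $i$th sets among the staircases with this label. Both sequences decrease in $i$, and $e^{\epsilon i^2}\lambda(Q_i^+\setminus Q_i^-)\le\omega$.

Let $\vartheta^+$ be the staircase formed by the $Q_i^+$, and put $\nu_v=\lambda_ve^{\vartheta_v^+}$. A type in $Q_i^+\setminus Q_i^-$ has $\vartheta_v^+=\epsilon j^2$ for some $j\ge i$, and then lies in $Q_j^+\setminus Q_j^-$. Hence

$$\nu(Q_i^+\setminus Q_i^-)\le n\omega.\tag{14}$$

*Step 2: One class.* For a staircase with this label, convexity of $\psi$ gives

$$\langle\vartheta,\tilde z\rangle-\psi(\vartheta)\le\langle\vartheta^+,\tilde z\rangle-\psi(\vartheta^+)+\sum_ia_iX_i,\qquad X_i=\max_{Q_i}\,(\nu-\tilde z)(Q_i^+\setminus Q_i),$$

where the maximum is over the $i$th sets of the class. The exponential of the first two terms on the right is the density of the Poisson law with rates $\nu$.

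Under that law, $X_i$ is the maximum of a martingale, because the sets $Q_i^+\setminus Q_i$ form a chain. For any set $Q$ and $s\ge0$,

$$\mathbb E_\nu e^{s(\nu-\tilde z)(Q)}=e^{\nu(Q)\phi(-s)}\le e^{s^2\nu(Q)/2}.$$

Take $s=\sum_ia_i=\epsilon n^2$, and apply Doob's $L^2$ inequality to the exponential of $s/2$ times the martingale. With (14), this gives $\mathbb E_\nu e^{sX_i}\le4e^{s^2n\omega/2}=4\sqrt e<7$. By convexity, $\mathbb E_\nu\exp(\sum_ia_iX_i)\le7$.

Using (13) and summing over labels, the left side of (12) is at most

$$7\Big(J\sum_{k\ge0}e^{-k/(2n^5)}\Big)^n\le7\big(J(1+2n^5)\big)^n\le7(3Jn^5)^n.$$

*Step 3: Rounding.* Given $\theta\in\Theta_n$, draw $\xi$ uniformly from $(0,1)$ and let $Q_i=\{v:\theta_v>\epsilon(i-1)^2+\xi a_i\}$. The resulting staircase has $\mathbb E_\xi\vartheta=\theta$. If $\theta_v\in[\epsilon(i-1)^2,\epsilon i^2]$, then $\vartheta_v$ is one of the two endpoints.

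For $i\ge2$, we have $a_i^2\le9\epsilon\theta_v$, so Hoeffding's lemma gives $\mathbb E_\xi e^{\vartheta_v}\le e^{(1+9\epsilon/8)\theta_v}$. For $i=1$, the same bound follows from

$$\mathbb E_\xi e^{\vartheta_v}=1+\theta_v(e^\epsilon-1)/\epsilon\le1+(1+\epsilon)\theta_v.$$

Since $(1+\epsilon)(1+9\epsilon/8)\le1+4\epsilon$, we obtain $(1+\epsilon)\mathbb E_\xi\psi(\vartheta)\le\psi((1+4\epsilon)\theta)$. Thus, for every $z$,

$$\langle\theta,z\rangle-\psi((1+4\epsilon)\theta)\le\mathbb E_\xi\big[\langle\vartheta,z\rangle-(1+\epsilon)\psi(\vartheta)\big].$$

The right side is at most the maximum over staircases. Apply this to $\theta/(1+4\epsilon)\in\Theta_n$ and use (12). □

*Proof of Proposition 2.* Fix $0<\epsilon\le1$. For $v\in\mathcal V_I$, let $I_v$ be the maximal dyadic subinterval of $\mathcal T_v$ containing $I$. With $\alpha$ from Lemma 1, the sets

$$\{v\in\mathcal V_I:\ \alpha_v>a,\ |I_v|\le2^j\},\qquad a\in\mathbb R,\quad j=0,\dots,J-1,$$

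form a union $\mathcal Q_I$ of $J$ chains. Let $\kappa(n)=\ln7+n\ln(6Jn^5)$, so that $\kappa(1)=\ell$. Let $Y_I$ be the sum over $n\ge1$ of $e^{-\kappa(n)}$ times the supremum in Lemma 4, taken on $\mathcal V_I$ with the family $\mathcal Q_I$. Then $\mathbb EY_I\le\sum_n2^{-n}=1$.

Fix $t$, and consider only the blocks $I\ni t$ with $m_{I,t}>0$. For $v\in\mathcal V_I$, Lemma 1 gives

$$\theta_v:=\hat x_{v,t}/\mu_{v,t}=\min\{g_t(\alpha_v),\ b/\mu_{v,t}\}.$$

On $\mathcal V_I$, the number $\mu_{v,t}$ is a nondecreasing function of $|I_v|$. The superlevel sets of $\theta$ on $\mathcal V_I$ therefore belong to $\mathcal Q_I$. Moreover, $\mu_{v,t}\ge\bar m_I:=\sum_{I':\,t\in I'\subseteq I}m_{I',t}$. So the restriction of $\theta$ to $\mathcal V_I$ lies in $\Theta_{n_I}$, where $n_I=\lceil\sqrt{b/(\epsilon\bar m_I)}\,\rceil$. It follows that

$$\frac{f_t(\hat x,\tilde z)}{1+4\epsilon}-A_t=\sum_{I\ni t}m_{I,t}\sum_{v\in\mathcal V_I}\Big(\frac{\theta_v\tilde z_v}{1+4\epsilon}-\lambda_v(e^{\theta_v}-1)\Big)\le\sum_{I\ni t}m_{I,t}\big(\ln Y_I+\kappa(n_I)\big).$$

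Add the constraint in (3), and use $m(1+\ln(\zeta Y/m))\le\zeta Y$. This gives

$$\frac{f_t(\hat x,\tilde z)}{1+4\epsilon}\le\gamma+\sum_{I\in\mathcal D}\zeta_IY_I+\sum_{I\ni t}m_{I,t}\big(\kappa(n_I)-\kappa(1)\big).\tag{15}$$

If $n_I>n$, then $\bar m_I<b/(\epsilon n^2)$. As the blocks are nested, $\sum_{I:\,n_I>n}m_{I,t}\le b/(\epsilon n^2)$. The last sum in (15) is thus at most

$$\frac b\epsilon\sum_{n\ge1}\frac{\kappa(n+1)-\kappa(n)}{n^2}\le\frac b\epsilon\sum_{n\ge1}\frac{\ln(6J)+5+5\ln(n+1)}{n^2}\le\frac{6\ell b}\epsilon,$$

using $\sum n^{-2}<1.65$, $\sum n^{-2}\ln(n+1)<2$, and $\ell>3.73$.

The resulting bound does not depend on $t$. Take the maximum over $t$ and then expectations. With $M=M(\hat x)$, we get

$$M\le\hat G+4\epsilon M+6\ell b/\epsilon.$$

If $M\ge1.5\ell b$, choose $\epsilon=\sqrt{1.5\ell b/M}$ and note that $2\sqrt{24}<10$. Otherwise, $M\le10\sqrt{\ell bM}$, and $\hat G\ge0$ by (4). □

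### A.3. Proof of Theorem 2

*Step 1: The output costs at most $\Psi(r)$.* It is feasible because $y+c\le b$. In this step, $(p,x^0,x^1)$ denotes the solution before rounding. Recall that $\tilde z^C\le\tilde z$ and that the peak is subadditive.

The types with $p_v<1/2$ contribute at most $2\sum_v(1-p_v)k_v$. The rescaled $x^0$ contributes at most $2R(x^0)+2dr/\rho$. Indeed, it vanishes if $C=\infty$, and otherwise its load is at most $Cy$.

The rescaled $x^1$ is feasible for the last ECP and is at most $2x^1$. Hence

$$R(\hat x)+d\hat G\le2(1+\delta)\big(R(x^1)+dU(x^1)\big).$$

Proposition 2 gives $M(\hat x)\le2\hat G+100\ell c$. Adding the contributions proves the claim.

*Step 2: The grid contains a suitable $r$.* By (7) and Markov's inequality,

$$\mathbb E\tilde z^C_v\ge\mathbb E\big[\tilde z_v\mathbf 1\{\tilde z(\mathcal V_{s_v})\le C\}\big]=\lambda_v\mathbb P\big(\tilde z(\mathcal V_{s_v})\le C-1\big)\ge\rho\lambda_v.$$

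So $\rho\pi^F\le\pi^*_C$. Bounding the peak by the sum of the loads gives $\pi_C^*\le T\pi^F$. The grid therefore contains an $r$ with $4\pi_C^*\le\rho dr\le8\pi_C^*$.

Fix this $r$, and let $x$ minimize $\pi_C$. Then $R(x)\le\pi_C^*/\rho$, and the expected admitted peak $M_C$ of $x$ is at most $\rho r/4$. Put $x'_{v,t}=x_{v,t}\mathbf 1\{x_{v,t}>y\}$ and $F'=\max_tf_t(x',\tilde z)$.

*Step 3: $\mathbb P(F'\ge r)\le1/2$.* For $C=\infty$, this is Markov's inequality, and for $y=b$ it is trivial. So let $y=2r/(\rho C)$.

Call $(t,w)$, with $w\in\mathbb Z_+^V$, a *witness* if $f_t(x,w)\ge r$ and $\sum_vw_v\le\lceil r/y\rceil$. If $F'\ge r$, then $\tilde z\ge w$ for some witness. Order the witnesses, and let $\mathcal E$ be the event that a given $(t,w)$ is the first one with $\tilde z\ge w$. We consider only such events of positive probability.

Conditionally on $\tilde z\ge w$, the coordinates are independent and have means at most $w_v+\lambda_v$. This follows from the Poisson identity

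$$\mathbb E[\tilde z_v;\ \tilde z_v\ge k]=\lambda_v\mathbb P(\tilde z_v\ge k)+k\,\mathbb P(\tilde z_v=k).$$

The absence of all earlier witnesses is a decreasing event. By Harris's inequality, increasing and decreasing functions of independent variables are nonpositively correlated. Hence, for every $s$,

$$\mathbb E[\tilde z(\mathcal V_s)\mid\mathcal E]\le\lceil r/y\rceil+\Lambda\le1+(1-\rho/2)C.$$

If $w_v\ge1$, apply Markov's inequality to $\tilde z(\mathcal V_{s_v})-1\ge0$. By (7), all customers of type $v$ are admitted with conditional probability at least $\rho/2$. Therefore $\mathbb E[f_t(x,\tilde z^C)\mid\mathcal E]\ge\rho r/2$. Summing over witnesses gives $M_C\ge\mathbb P(F'\ge r)\rho r/2$, which proves the claim.

*Step 4: A feasible point for $\Phi(r)$.* Let $\mathcal B=\{v:\max_tx'_{v,t}\ge r\}$. Step 3 gives $e^{-\lambda(\mathcal B)}\ge1/2$. For $v\in\mathcal B$, consider the event that the only arrival from $\mathcal B$ is one customer of type $v$, and that $\tilde z(\mathcal V_{s_v}\setminus\mathcal B)\le C-1$. It has probability at least $\rho\lambda_v/2$, and on it this customer is admitted. These events are disjoint, so

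$$\sum_{v\in\mathcal B}\lambda_v\max_tx_{v,t}\le2M_C/\rho\le r/2.$$

Set $p_v=0$ and $x_v^0=x_v^1=0$ on $\mathcal B$. For the other types, set $p_v=1$, $x^0_{v,t}=\min\{x_{v,t},y\}$, and $x^1_{v,t}=(x_{v,t}-y)^+\le c$. This point is feasible for $\Phi(r)$.

Since $x^1\le x'$, the peak of $x^1$ under $\tilde z$ is below $r$ with probability at least $1/2$. Its variance is at most $rM(x^1)$ by Lemma 2. If $M(x^1)>r$, Chebyshev's inequality gives $(M(x^1)-r)^2\le2rM(x^1)$. In either case, $M(x^1)\le4r$.

Proposition 1, with $r$ in place of $b$, now gives $U(x^1)\le(8+227\ell)r$. Hence $\Phi(r)\le R(x)+dr(8.5+227\ell)$, and $\Psi(r)=O(\ell/\rho+1/\rho^2)\pi_C^*$. Algorithm 1 minimizes $\Psi$ over the grid, so Step 1 completes the proof. □

### A.4. Proof of Proposition 3

Take $T\ge4$, $n\ge3\ln T$, and $K=\eta=d=1$. Set $e_2=p\in(0,1)$ and all other prices to zero. Let $n+\Delta$ be the expected maximum of $T-2$ independent Poisson variables of mean $n$. By (2), $0<\Delta\le n$.

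One flexible type has window $\{1,2\}$, requirement $1$, and rate $n+\Delta$. We complete the instance in two ways:

- Instance I has, for each $t\ge3$, a type with window $\{t\}$, requirement $1$, and rate $n$.
- Instance II has one type with window $\{3,\dots,T\}$, requirement $T-2$, and rate $n$.

In both, $\Lambda=n+\Delta$, and the only free decision is the mean load $y\in[0,n+\Delta]$ placed in period 2.

For independent $X,Y$ with a common mean and variances at most $2n$, we have $\mathbb E\max\{X,Y\}\le\mathbb EX+\sqrt n$. In Instance I, this and Lemma 2 give $\pi(0)\le n+\Delta+\sqrt n$, while $\pi(y)\ge py+n+\Delta$. In Instance II, $\pi(\Delta)\le p\Delta+n+\sqrt n$, while $\pi(y)\ge py+n+\Delta-y$. The loss from choosing $y$ is therefore at least

$$py-\sqrt n\ \ \text{in Instance I},\qquad(1-p)(\Delta-y)-\sqrt n\ \ \text{in Instance II}.\tag{16}$$

On $[0,\Delta]$, the objective of ECP-U is $py+n+\Delta-y+\Gamma$. For each $\mu$, the sum defining $\Gamma$ is convex in $y$ and symmetric about $(n+\Delta)/2\ge\Delta$. So the objective strictly decreases on $[0,\Delta]$. Thus ECP-U chooses $y\ge\Delta$, and loses at least $p\Delta-\sqrt n$ in Instance I.

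(a) Let $n\to\infty$. By the central limit theorem and uniform integrability, $\Delta/\sqrt n$ tends to the expected maximum of $T-2$ independent standard normal variables. This is $(1-o(1))\sqrt{2\ln T}$ as $T\to\infty$. By (2), $\limsup_nB/\sqrt n\le\sqrt{2\ln T}$. Letting $T\to\infty$ and $p\uparrow1$ shows that the supremum is at least one. It is at most one by the theorem of CHZ.

(b) In Instance I, take $n=3\ln T$ and $p=3/4$. By Stirling's formula, a Poisson variable of mean $n$ equals $\lceil3n/2\rceil$ with probability at least $T^{-1/2}$ for large $T$. Hence $\Delta\ge(1/2-o(1))n$, and

$$\frac{\pi^E}{\pi^*}\ge1+\frac{p\Delta-\sqrt n}{n+\Delta+\sqrt n}\ge\frac54-o(1).$$

Since $\pi^*\ge n\to\infty$ and $\ell=\ln84$, Theorem 1(b) gives $\pi^M/\pi^*\to1$.

(c) Take $p=1/2$. For every $y$, the two instances have the same energy charge and the same single-period load distributions. A marginal rule thus chooses the same $y$ in both. By (16), it loses at least $\Delta/4-\sqrt n$ in one of them. The limits used in (a) complete the proof. □
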